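# Cost-Based Contracts for Procuring Heterogeneous Items from a Supplier with Independent Costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** A buyer needs one unit of each of $M$ distinct items. She faces one supplier, whose private costs have the form of a discount bid. The item costs are independent random variables. The discount depends on the number of items, is independent of the item costs, and is at most $1-\alpha$. Whatever the supplier does not deliver is bought from the rest of the market at a known, monotone and subadditive cost. The buyer wants to minimize her expected total expenditure. First we show that item prices, discount schedules, two-part tariffs and bundling can all exceed the optimum by a factor polynomial in $M$, even for additive costs. Next we prove that a *cost-based contract*, whose payment depends only on the market cost of the undelivered items, comes within a factor $O(1/\alpha^2)$ of the best randomized mechanism. The factor does not depend on the number of items, the distributions or the market. The proof extracts an optimal stopping problem from the incentive constraints and uses its stopping boundary to set the payments. The guarantee fails if either independence or subadditivity is dropped.

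**Key-words:** procurement, discount auctions, mechanism design, payment minimization, optimal stopping, concentration inequalities

## 1 Introduction

A company that procures many different items has to decide how its payment will depend on what is delivered. It can name a price for each of the $2^M$ bundles, or it can use a compact format and hope that little is lost. Kameshwaran, Benyoucef and Xie [11] proposed one such format, the *discount bid*, which consists of item costs and a discount determined by the number of items. Their premise was that, for unrelated items, the worth of a bundle matters more than its composition. They studied winner determination, and left open both how discounts should be chosen and the use of discounts based on total cost. In this work we test that premise from the side of the buyer. Can a payment that depends on a single measure of worth compete with an arbitrary mechanism?

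For a *seller*, questions of this kind are well understood. Myerson [14] solved the case of one item. Following Hart and Nisan [10], Babaioff et al. [4] showed that selling separately or as one bundle earns a constant fraction of the optimal revenue from an additive buyer with independent values. There are extensions to subadditive buyers [16] and to production costs [7].

Applied to procurement, such theorems guarantee a fraction of the *savings* over market prices. This says little about the bill. If the market charges $1000$ and the optimal mechanism spends $1$, half of the savings leaves a bill of about $500$. Minooei and Swamy [13] stress that payment minimization under covering constraints behaves differently from revenue maximization. Their algorithms, like those of [6], take time polynomial in the number of types, which is exponential in $M$ here. We know of no published constant-factor guarantee on expenditure for a simple multi-item contract under arbitrary independent costs.

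We prove such a guarantee for one strategic supplier with independent item costs and bounded discounts. The rest of the market may have any known monotone subadditive cost function. For example, it may be the value of the winner determination problem for the discount bids of the other suppliers. Our contract looks only at the market cost of the items that the supplier leaves undelivered. It is a short menu, and each option is a fixed fee minus a multiple of this outside cost. With additive market prices, the payment is a function of the total market worth delivered. Thus worth is enough, up to a constant factor. However, the schedule rewards volume with a *bonus*. We show that discount schedules can lose a factor $\Omega(M)$.

The format has precedents. Armstrong [1] found that cost-based tariffs are optimal for a multiproduct seller under separability conditions, and Chen [8] gives conditions for pricing by quantity. Menus of linear cost-sharing contracts go back to Laffont and Tirole [12], for one-dimensional private information. Bergemann et al. [5] obtain surplus guarantees by paying a share of the buyer's utility.

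Our proof borrows several tools. Tracking the supplier's conditional expected utility as information is revealed comes from dynamic mechanism design [3]. Ladder epochs are classical [9]. Concentration for subadditive functions was used in revenue maximization in [16]. The difficulty specific to expenditure is that arbitrarily rare events matter, since one missing item may cost far more than the optimal expected bill.

The paper is organized as follows. Section 2 defines the problem and states the main theorem. Section 3 gives the lower bounds. Section 4 derives two structures from an arbitrary mechanism, and Section 5 builds the contract from them. Section 6 shows how to compute it, and Section 7 concludes.

## 2 Cost-Based Contracts

### 2.1 Problem Definition

Let $I$ be the set of $M$ items. For a vector $z$, write $z(S)=\sum_{m\in S}z_m$, and let $z|_S$ be $z$ with the coordinates outside $S$ set to zero.

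The buyer can obtain any $T\subseteq I$ from the market at a known *outside cost* $L(T)<\infty$. We assume that $L(\emptyset)=0$, that $L$ is monotone, and that $L(T\cup T')\le L(T)+L(T')$. Additive prices have these properties. So does the least cost of covering $T$ with given discount bids, when every item is on offer and surplus items can be discarded.

The supplier has a private *type* $(Q,\theta)$, drawn from a known distribution. The item costs $Q_m\ge0$ are independent, with arbitrary distributions. The discounts $0\le\theta^1\le\dots\le\theta^M\le1-\alpha$ are independent of $Q$, where $0<\alpha\le1$. As in [11], supplying $S$ costs
$$c(S)=(1-\theta^{|S|})\,Q(S),\qquad c(\emptyset)=0 .$$
The case $\alpha=1$ is that of additive costs. For disjoint $S$ and $D$,
$$c(S)\ge\alpha Q(S),\qquad c(S\cup D)\le c(S)+Q(D). \tag{1}$$

### 2.2 Contract Design Problem

A *mechanism* measurably assigns to each type a lottery over delivered sets $S$ and an expected payment $p$. It must be incentive compatible and individually rational. That is, truthful reporting maximizes the expected utility $p-\mathbb E\,c(S)$, and this utility is nonnegative.

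The *expenditure* of the mechanism is $\mathbb E[p+L(I\setminus S)]$. Let $\mathrm{OPT}$ be the infimum of the expenditure over all mechanisms. Clearly $\mathrm{OPT}\le L(I)$, and we assume $\mathrm{OPT}>0$.

**Definition 1** *A cost-based contract is given by a non-increasing function $g:[0,\infty)\to[0,\infty)$. The supplier delivers any set $S$ he likes and is paid $g(L(I\setminus S))$.*

**Theorem 1** *In the model of Section 2.1 there is a cost-based contract with expenditure at most $C\cdot\mathrm{OPT}/\alpha^2$, however the supplier breaks ties. Here $C$ is an absolute constant. The payment to the supplier never exceeds $C\cdot\mathrm{OPT}/\alpha^2$. The function $g$ is convex and has at most $1+\log_2(L(I)/\mathrm{OPT})$ linear pieces.*

The proof gives $C=4\cdot10^5$, which we have not tried to optimize. Since $g$ is the maximum of its linear pieces, the contract is a menu of the kind described in the introduction.

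## 3 Limits of Simple Contracts

We consider three standard ways of specifying a payment $P(S)$, with $P(\emptyset)=0$.

- A *discount contract* pays $\rho(S)q(S)$, where $q\ge0$ are list prices and $\rho\ge0$ is non-increasing under inclusion. This covers item prices and discounts based on either number or cost.
- A *two-part tariff* pays $q(S)-F$ for nonempty $S$, where $q$ and $F$ are arbitrary.
- A *partition contract* divides $I$ into lots, each with its own price, and the supplier delivers a union of lots. This covers the grand bundle.

**Theorem 2** *For every $n\ge4$ there is an instance with $M=n+1$, additive $L$ and independent additive costs, for which $\mathrm{OPT}\le5$. On this instance every discount contract and every two-part tariff has expenditure at least $n/4$, and every partition contract has expenditure at least $\sqrt n/4$.*

**Proof:** Item $0$ has cost $0$ and outside price $n^{3n+1}$. Each of the other items has outside price $n^2$. Its cost is $1$ with probability $n^{-2}$, is $n$ with probability $n^{-3}$, and is $0$ otherwise. All costs are zero with probability at least $1/2$.

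Offer $P(I)=2$, and $P(S)=|S|/M$ for $S\ne I$. A type with total cost at most $1$ delivers everything. Any other type delivers exactly his zero-cost items. So each item $m\ne0$ is missing with probability at most $3n^{-3}$, and $\mathrm{OPT}\le2+3$.

Now take a contract of one of the three kinds, with expenditure $E<n/4$. The all-zero type collects the highest payment on offer, so all payments are at most $2E<n/2$. Hence no item of cost $n$ is ever delivered. Every type has probability at least $n^{-3n}$, so every type delivers item $0$.

Call $m\neq 0$ *good* if the type whose only nonzero cost is $Q_m=1$ delivers $I$. Each item $m\ne0$ that is not good adds at least $1/2$ to $E$, so more than $n/2$ items are good. If $m$ is good, then $P(I)-P(S)\ge1$ for every available $S$ not containing $m$.

In a discount contract, a good item satisfies $1\le P(I)-P(I\setminus m)\le\rho(I)q_m$. Summing gives $P(I)>n/2$, a contradiction.

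In a two-part tariff, good items have $q_m\ge1$. The type with $Q_m=n$ for all $m\ne0$ delivers $\{0\}$, so $P(\{0\})\ge0$. Item $0$ and the good items together are then paid more than $n/2$, a contradiction.

In a partition contract, let $r$ lots contain good items, with $s_1,\dots,s_r$ of them respectively. Each such lot has price at least $1$, so $r\le2E$. The type whose only nonzero cost is $Q_m=n$ has probability at least $n^{-3}/2$, and he declines the whole lot of $m$. Therefore
$$E\ge\sum_t \frac{s_t^2}{2n}\ge \frac n{8r}\ge \frac n{16E},$$
and $E\ge\sqrt n/4$. ∎

Cost-based contracts have limits too.

**Proposition 1** *Suppose that either the independence of the item costs or the subadditivity of $L$ is dropped. Then, even for $\alpha=1$, there are instances on which every cost-based contract has expenditure $\Omega(M)\cdot\mathrm{OPT}$.*

**Proof:** Take items $a_k,b_k$ for $k=1,\dots,n$, with $n\ge4$. Put $v_k=n^{2k}$ and $\pi_k=1/(nv_k)$.

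(1) *Correlated costs.* Let $L$ be additive, with prices $v_k$ for $a_k$ and $nv_k$ for $b_k$. In state $k$, of probability $\pi_k$, item $a_k$ costs $n$, item $b_k$ costs $1$, and the rest cost $0$. Outside these $n$ states all costs are $0$. Pay $|S|/M$, plus $2$ if all the $b_k$ are delivered. This shows $\mathrm{OPT}\le4$.

(2) *No subadditivity.* Let $L(T)$ be the sum over $k$ of $v_k$ if $a_k\in T$, plus a further $nv_k$ if both $a_k,b_k\in T$. Each $b_k$ costs $1$. Independently, each $a_k$ costs $n$ with probability $\pi_k$, and $0$ otherwise. State $k$ means that $a_k$ alone costs $n$. Pay $1/n$ for each delivered $a_k$, plus $2$ if $S$ meets every pair. This shows $\mathrm{OPT}\le3+1+n\sum_k\pi_k\le5$.

In either instance, suppose that $g$ has expenditure below $n/4$. With probability at least $1/2$ the supplier can earn $g(0)$ at no cost, so $g(0)<n/2$. State $k$ has probability at least $\pi_k/2$, and in it $a_k$ is not delivered. If $b_k$ is also missing, the state adds at least $1/2$ to the expenditure.

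So for more than $n/2$ values of $k$, item $b_k$ is delivered in state $k$. This requires $g(v_k)-1\ge g((n+1)v_k)$. The intervals $[v_k,(n+1)v_k]$ are disjoint, so $g(0)>n/2$, a contradiction. ∎

## 4 Exploitable Structures

In this section money is measured in a unit $u\ge40\,\mathrm{OPT}/\alpha$. We can then fix a mechanism with expenditure at most $\alpha/32$. By individual rationality and (1), its delivered set satisfies
$$\mathbb E\,[\,Q(S)+L(I\setminus S)\,]\le 1/32. \tag{2}$$

Divide the items into *classes*
$$I_0=\{m:L(\{m\})\le1\},\qquad I_k=\{m:2^{k-1}<L(\{m\})\le2^k\}\quad(k\ge1).$$
Let $\kappa$ be the index of the last nonempty class. Put $I_{\le j}=I_0\cup\dots\cup I_j$ and $X_k=Q(I_k)$. For a cost vector $z$, write $z(l,k]=z(I_{l+1}\cup\dots\cup I_k)$.

### 4.1 Stopping Structure

Reveal the costs one class at a time. Let $\mathcal F_k$ be generated by the costs in $I_1\cup\dots\cup I_k$, with $\mathcal F_0$ trivial. A mechanism that keeps buying expensive items uses up the supplier's expected utility, which cannot become negative. The next lemma makes this precise.

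**Lemma 1** *Let $R=3/(16\alpha)$. There is a stopping time $\tau\in\{1,\dots,\kappa,\infty\}$ with $\mathbb E[2^\tau;\tau<\infty]\le1/8$ such that, almost surely, $X_1+\dots+X_k\le R$ for all $k<\tau$.*

**Proof:** For a type $\omega$, let $U(\omega)\ge0$ be its utility and $\ell(\omega)$ its expected outside cost. Let $x_m(\omega)$ be the probability that $m$ is delivered, and let $a_m(\omega)$ be the expectation of $(1-\theta^{|S|})\mathbf 1[m\in S]$. Then $\alpha x_m\le a_m\le1$, and both $\mathbb EU$ and $\mathbb E\ell$ are at most $1/32$. If $\omega'$ has the same discounts as $\omega$, incentive compatibility gives
$$U(\omega')\ge U(\omega)+\sum_m a_m(\omega)(Q_m-Q'_m). \tag{3}$$

Put $U_k=\mathbb E[U\mid\mathcal F_k]$ and $\ell_k=\mathbb E[\ell\mid\mathcal F_k]$. Let $\tau$ be the first $k\in\{1,\dots,\kappa\}$ with $\ell_k>2^{k-2}$, or $\infty$ if there is none. Since $\ell_k$ is a nonnegative martingale, $\mathbb E[2^\tau;\tau<\infty]\le4\,\mathbb E\ell\le1/8$.

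Fix $1\le k\le\kappa$ and work on the event $\{k<\tau\}$. For $m\in I_k$, monotonicity of $L$ gives $\ell\ge2^{k-1}(1-x_m)$. Hence $\mathbb E[a_m\mid\mathcal F_k]\ge\alpha/2$.

Obtain $\omega'$ from $\omega$ by independently redrawing the costs in $I_k$, and let $X'_k$ be their new sum. Condition (3) on $\mathcal F_k$ and the new costs. The conditional expectation of $U(\omega')$ is nonnegative, so it is at least
$$(U_k+\alpha X_k/2-X'_k)^+\ \ge\ \min\{1,\,U_k+\alpha X_k/2\}-\min\{1,X_k'\}.$$
Now average over the new costs. By independence, $\mathbb E[U(\omega')\mid\mathcal F_k]=U_{k-1}$. With $\mu_k=\mathbb E\min\{1,X_k\}$ we obtain
$$\min\{1,\,U_k+\alpha X_k/2\}\le U_{k-1}+\mu_k\qquad\text{on }\{k<\tau\}. \tag{4}$$

It remains to bound $\sum_k\mu_k$. Let $X=\sum_{k\ge1}X_k$. A delivered set either contains $I\setminus I_0$ or has outside cost above $1$. So (2) gives $\mathbb E\min\{1,X\}\le1/32$. Using independence and the bounds $1-\min\{1,x\}\le e^{-x}\le1-0.6\min\{1,x\}$,
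$$31/32\le\mathbb Ee^{-X}\le\exp\Big(-0.6\sum_{k\ge1}\mu_k\Big).$$
Thus $\sum_{k\ge1}\mu_k\le1/16$. Induction on (4) now shows, for $k<\tau$, that the minimum in (4) is below $1$ and that
$$U_k+\frac\alpha2(X_1+\dots+X_k)\le U_0+\mu_1+\dots+\mu_k\le\frac3{32}.$$
Since $U_k\ge0$, the lemma follows. ∎

The lemma describes a stopping problem. We pay $X_1,X_2,\dots$ out of a budget, and after seeing $X_k$ we may quit at a penalty $2^k$. Define its value functions by $V_k(r)=\infty$ for $r<0$ and, for $r\ge0$,
$$V_k(r)=0\quad(k\ge\kappa),\qquad V_{k-1}(r)=\mathbb E\min\{2^k,V_k(r-X_k)\}. \tag{5}$$
Each $V_k$ is non-increasing and right-continuous.

Given numbers $d_1,d_2,\ldots\ge0$ and $0\le j<k$, define the *ladder event*
$$\mathcal L(j,k)=\{z\ge0:\ z(l,k]>d_{l+1}+\dots+d_k\ \text{ for all } j\le l<k\}.$$
It is increasing and depends only on the classes $j+1,\dots,k$. It is empty for $k>\kappa$. We want the property
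$$\sum_{k>j}2^{k-j}\Pr[Q\in\mathcal L(j,k)]\le\frac17\qquad\text{for all }j\ge0. \tag{A}$$

**Lemma 2** *Let $R\ge0$.*

1. *If a stopping time has the two properties in Lemma 1, then $V_0(R)\le1/8$.*
2. *If $V_0(R)\le1/8$, then (A) holds for some $d$ with $\sum_kd_k\le4R$.*

**Proof:** (1) We claim that on $\{\tau>k\}$,
$$\mathbb E\big[2^\tau\mathbf 1[\tau<\infty]\mid\mathcal F_k\big]\ge V_k(R-X_1-\dots-X_k).$$
Both sides vanish for $k=\kappa$. The step from $k$ to $k-1$ follows from (5), because $X_k$ is independent of $\mathcal F_{k-1}$. Take $k=0$.

(2) By (5), $V_{k-1}(r)\ge\min\{2^k,V_k(r)\}$. Hence
$$V_{k-1}(r)<2^k\ \Longrightarrow\ V_k(r)\le V_{k-1}(r). \tag{6}$$
Define the stopping boundary by $H_k=\min\{r\ge0:V_k(r)\le2^k\}$ for $k\ge0$, and $H_k=R$ for $k<0$. By (6), these numbers exist, are non-increasing in $k$, and satisfy
$$V_j(H_{j-3})\le2^{j-3}\qquad(j\ge0). \tag{7}$$
Put $d_k=H_{k-4}-H_k$. Then $\sum_kd_k\le4R$, and $d_{l+1}+\dots+d_k\ge H_{l-3}-H_k$ for $l<k$.

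Fix $j$. Start with the budget $r_j=H_{j-3}$, and refill it to the boundary whenever it falls below. Formally, let $Z_j=V_j(r_j)$, and for $k>j$ let
$$r_k=\max\{r_{k-1}-X_k,\,H_k\},\qquad Z_k=\min\{2^k,\,V_k(r_{k-1}-X_k)\}.$$
If $r_{k-1}-X_k<H_k$, then $Z_k=2^k\ge V_k(r_k)$. Otherwise $Z_k=V_k(r_k)$. So $\mathbb E[Z_{k+1}\mid\mathcal F_k]=V_k(r_k)\le Z_k$, and $Z$ is a nonnegative supermartingale.

If $Q\in\mathcal L(j,k)$, then
$$r_{k-1}-X_k\le\max_{j\le l<k}\big(H_{l-3}-Q(l,k]\big)<H_k,$$
and so $Z_k=2^k$. Let $\sigma$ be the first $k$ with $Q\in\mathcal L(j,k)$. Optional stopping and (7) give $\mathbb E[2^{\sigma-j};\sigma<\infty]\le1/8$.

Let $s_j$ be the sum in (A). If $Q\in\mathcal L(j,k)$, then either $\sigma=k$, or $\sigma=l<k$ and $Q\in\mathcal L(l,k)$. The events $\{\sigma=l\}$ and $\{Q\in\mathcal L(l,k)\}$ are independent. Therefore
$$s_j\le\sum_{l>j}2^{l-j}\Pr[\sigma=l]\,(1+s_l).$$
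Since $s_j=0$ for $j\ge\kappa$, backward induction gives $s_j\le\frac18\left(1+\frac17\right)=\frac17$. ∎

### 4.2 Covering Structure

The stopping structure concerns the largest item that the supplier declines. We must also prevent him from declining very many smaller items.

**Definition 2** *A vector $z\ge0$ is $(y,\lambda)$-light if there is a set $W$ with $L(W)\le y$ such that $z(T\setminus W)\le\lambda L(T)$ for all $T\subseteq I$.*

Three facts are immediate.

- Lightness is preserved when $z$ decreases, or when $y$ or $\lambda$ increases.
- A vector supported on $D$ is $(L(D),0)$-light.
- By subadditivity, the sum of a $(y,\lambda)$-light and a $(y',\lambda')$-light vector is $(y+y',\lambda+\lambda')$-light.

We want numbers $\lambda_0,\lambda_1,\ldots\ge0$ with
$$\Pr[\,Q\text{ is }(2^i,\lambda_i)\text{-light}\,]\ge\frac{15}{16}\qquad\text{for all }i\ge0. \tag{B}$$

**Lemma 3** *Property (B) holds for some $\lambda_i$ with $\sum_i2^i\lambda_i\le1$.*

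**Proof:** Let
$$\Phi(\lambda)=\min_W\,\{Q(I\setminus W)+\lambda L(W)\}. \tag{8}$$
Let $y(\lambda)=L(W)$ for a minimizer $W$, chosen by a fixed rule. Comparing $W$ with $W\cup T$ gives $Q(T\setminus W)\le\lambda L(T)$. So $Q$ is $(y(\lambda),\lambda)$-light.

The function $\Phi$ is concave and piecewise linear, with slope $y(\lambda)$ and $\Phi(0)=0$. By (2),
$$\int_0^1\mathbb E\,y(\lambda)\,d\lambda=\mathbb E\,\Phi(1)\le1/32. \tag{9}$$

Let $\lambda_i$ be the least number satisfying (B). It exists because lightness is a closed condition on $\lambda$ and $\Pr[y(1)>1]\le1/32$. Moreover $\lambda_i\le1$, and $\lambda_i=0$ once $2^i\ge L(I)$.

For $\lambda<\lambda_i$ we have $\Pr[y(\lambda)>2^i]>1/16$. Using the largest such $i$,
$$\mathbb E\,y(\lambda)\ge\frac1{32}\sum_{i:\,\lambda_i>\lambda}2^i .$$
Integrate and apply (9). ∎

## 5 The Contract

### 5.1 Payment Schedule

From now on the mechanism plays no role. Take any unit of money, and any sequences $d$ and $\lambda$ that satisfy (A) and (B) in that unit. Put $e_l=2d_l+64\cdot2^l\lambda_l$, where $d_0=0$, and put $e_l=0$ for $l<0$. Define
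$$\gamma_i=2^{-i}+2\sum_{l=i-9}^{i+1}e_l,\qquad g(y)=\sum_{i\ge0:\ 2^i<L(I)}\gamma_i\Big(1-\frac y{2^i}\Big)^{+}. \tag{10}$$

**Proposition 2** *Under (A) and (B), the contract (10) never pays more than $2+22\sum_le_l$, and its expected outside cost is at most $2^{13}$.*

The first claim holds because $g(0)\le\sum_i\gamma_i$. The second follows from Lemmas 4 and 6 below.

### 5.2 Safe Levels

Fix the cost vector $Q$. We define two kinds of moves between levels $0,1,2,\dots$

- There is a *jump* from $j$ to $k>j$ if $Q/2\in\mathcal L(j,k)$.
- There is an *overflow* from $j$ to $i\ge j+6$ if $Q|_{I_{\le j}}$ is not $(8\cdot2^i,4\lambda_i)$-light.

A level is *safe* if no move starts from it. A jump ends at a level $k\le\kappa$, and an overflow ends at a level with $2^i<L(I)$. So by following moves from level $0$ we reach a safe level. Let $J$ be the least safe level.

**Lemma 4** *Every best response to (10) leaves undelivered a set $T$ with $L(T)\le2^{J+10}$.*

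**Proof:** Write $j=J$. Suppose instead that $2^{k-1}<L(T)\le2^k$ with $k\ge j+11$. Then $T\subseteq I_{\le k}$.

Since no jump starts at $j$,
$$Q(j,k]\le2(d_{j+1}+\dots+d_k).$$
Indeed, the first $k$ to violate this inequality would be the end of a jump.

Put $z=Q|_{I_{\le j}}$. Since no overflow starts at $j$, for each $i\ge j+6$ there is a set $W_i$ with $L(W_i)\le2^{i+3}$ and $z(T'\setminus W_i)\le4\lambda_iL(T')$ for all $T'$. Let $W=W_{j+6}$. The set $T\setminus W$ is covered by $T\setminus W_{k-4}$ and the sets $W_{i+1}\setminus W_i$ for $j+6\le i<k-4$. Hence
$$z(T\setminus W)\le64\sum_{i=j+6}^{k-4}2^i\lambda_i .$$
Together, the two bounds give $Q(T\setminus W)\le e_{j+1}+\dots+e_k$.

Suppose that the supplier also delivers $T\setminus W$. By (1), his cost rises by at most $e_{j+1}+\dots+e_k$. The outside cost falls to at most $2^{j+9}$, so his payment rises by at least
$$g(2^{j+9})-g(2^{k-1})\ \ge\ \frac12\sum_{i=j+10}^{k-1}\gamma_i\ >\ e_{j+1}+\dots+e_k .$$
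The last step holds because the windows $[i-9,i+1]$ cover $[j+1,k]$. So his original choice was not a best response. ∎

### 5.3 Expected Safe Level

We use two inequalities for a product probability measure on $[0,\infty)^I$. All the events to which we apply them are Borel.

*Control by two points* (Talagrand [17, Theorem 3.1.1]). For an event $\mathcal A$, let $f(z)$ be the minimum, over $z',z''\in\mathcal A$, of $|\{m:z_m\notin\{z'_m,z''_m\}\}|$. Then
$$\Pr[f\ge t]\le2^{-t}\Pr[\mathcal A]^{-2}.$$
Unequal marginals reduce to equal ones by the quantile transform.

*Disjoint occurrence* ([15, 18]; for infinite spaces, [2, Corollary 7]). Let $\mathcal A\,\square\,\mathcal B$ be the set of $z$ for which there is $O\subseteq I$ such that every vector agreeing with $z$ outside $O$ lies in $\mathcal A$, and every vector agreeing with $z$ on $O$ lies in $\mathcal B$. Then
$$\Pr[\mathcal A\,\square\,\mathcal B]\le\Pr[\mathcal A]\Pr[\mathcal B].$$

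Different overflows may involve the same items, so we bound them jointly.

**Lemma 5** *Let $0\le j_1<\dots<j_r$ and $i_t\ge j_t$, with $r\ge1$. Give index $t$ the weight $w_t=2^{i_t-j_t}$, and put $w=\sum_tw_t$. Say that $z$ fails at $t$ if $z|_{I_{\le j_t}}$ is not $(3\cdot2^{i_t},2\lambda_{i_t})$-light. Let $\mathcal B$ be the set of $z$ that fail at indices of total weight at least $w/2$. Then $\mathcal B$ is increasing, and $\Pr[Q\in\mathcal B]\le4\cdot2^{-w/8}$.*

**Proof:** The event is increasing because lightness is preserved when $z$ decreases. Let $\mathcal A$ consist of the vectors that are $(2^{i_t},\lambda_{i_t})$-light for all $t$ outside a set of weight at most $w/8$. By (B) and Markov's inequality, $\Pr[Q\in\mathcal A]\ge1/2$.

Take $z\in\mathcal B$ and $z',z''\in\mathcal A$. Let $D$ be the set of coordinates in which $z$ differs from both, so that $z\le z'+z''+z|_D$. Consider the indices $t$ at which $z$ fails while $z'$ and $z''$ are both $(2^{i_t},\lambda_{i_t})$-light. Their total weight is at least $w/4$. For each of them, the facts after Definition 2 force $L(D\cap I_{\le j_t})>2^{i_t}$.

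Write $k(m)$ for the class of item $m$. By subadditivity, each such $t$ satisfies
$$w_t<\sum_{m\in D:\ k(m)\le j_t}2^{k(m)-j_t}.$$
Sum over these $t$. The $j_t$ are distinct, so each item contributes at most $2$. Thus $|D|\ge w/8$, and Talagrand's inequality completes the proof. ∎

**Lemma 6** $\mathbb E\,2^J\le8$.

**Proof:** A *path* is a finite increasing sequence of levels starting at $0$, with each step labelled as a jump or an overflow. Overflow steps must have length at least $6$. The path *occurs* if all its steps are moves for $Q$. Some occurring path ends at a safe level, so
$$\mathbb E\,2^J\le\sum_{\text{paths}}2^{\text{last level}}\Pr[\text{the path occurs}]. \tag{11}$$

Fix a path. Let $\mathcal C$ be the intersection of the events $\mathcal L(j,k)$ over its jumps. These events involve disjoint classes and are therefore independent. We claim that
$$\Pr[\text{the path occurs}]\le4\prod_{\text{jumps }j\to k}\Pr[Q\in\mathcal L(j,k)]\prod_{\text{overflows }j\to i}2^{-2^{i-j}/8}. \tag{12}$$
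If there is no overflow, this holds because $Q/2\in\mathcal C$ implies $Q\in\mathcal C$. Otherwise, let $\mathcal B$ be the event of Lemma 5 for the overflows of the path. It suffices to show that $Q\in\mathcal C\,\square\,\mathcal B$ whenever the path occurs.

Sort each nonempty class by decreasing cost. Put its first item in a set $O_0$, and put the others alternately in $O_1$ and $O_2$. Each item of $O_1$ or $O_2$ costs no more than its predecessor, which lies in a different set. So removing either $O_1$ or $O_2$ leaves at least half the cost of every class. Since $Q/2\in\mathcal C$,
$$Q|_{I\setminus O_s}\in\mathcal C\qquad\text{for }s=1,2.$$

Now consider an overflow from $j$ to $i$. We have $L(O_0\cap I_{\le j})<2^{j+1}\le2\cdot2^i$. If both $Q|_{O_1\cap I_{\le j}}$ and $Q|_{O_2\cap I_{\le j}}$ were $(3\cdot2^i,2\lambda_i)$-light, then $Q|_{I_{\le j}}$ would be $(8\cdot2^i,4\lambda_i)$-light. So at each overflow, at least one of $Q|_{O_1}$ and $Q|_{O_2}$ fails. It follows that $Q|_{O_s}\in\mathcal B$ for some $s\in\{1,2\}$.

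Both $\mathcal C$ and $\mathcal B$ are increasing, so $O_s$ shows that $Q\in\mathcal C\,\square\,\mathcal B$. This proves (12).

Substitute (12) in (11), and write $2^{\text{last level}}$ as a product over the steps. By (A), the factors of all the steps leaving a given level add up to at most
$$\frac17+\sum_{s\ge6}2^{\,s-2^s/8}<\frac17+\frac13<\frac12 .$$
So the paths with $t$ steps contribute at most $4\cdot2^{-t}$. The total is at most $8$. ∎

Lemmas 4 and 6 bound the expected outside cost by $2^{13}$, which proves Proposition 2.

**Proof of Theorem 1:** Use the unit $u=40\,\mathrm{OPT}/\alpha$. Lemmas 1–3 give (A) and (B), with $\sum_kd_k\le3/(4\alpha)$ and $\sum_i2^i\lambda_i\le1$. By Proposition 2, the payments are at most
$$2+22\Big(64+\frac3{2\alpha}\Big)\le\frac{1443}\alpha$$
units. The expenditure is at most $2^{13}+1443/\alpha<10^4/\alpha$ units, which is $4\cdot10^5\,\mathrm{OPT}/\alpha^2$. The function (10) is convex and has at most $\log_2(L(I)/\mathrm{OPT})$ breakpoints. ∎

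## 6 Computing the Contract

When the market consists of discount bids, problem (8) is a winner determination problem in covering form, with one extra additive bid. Solving such problems is enough to build the contract.

**Proposition 3** *In the model of Section 2.1, fix a rational $\alpha$. Suppose that each $Q_m$ has an explicitly listed finite rational distribution. Suppose also that $L$ is rational, with oracles for its values and for minimizers of (8). Then a randomized algorithm finds, with probability at least $2/3$, a cost-based contract with expenditure $O(\mathrm{OPT})$. On success, its running time is polynomial in the input size, the bit length of the values of $L$, and $\log(L(I)/\mathrm{OPT})$.*

**Proof:** We describe two tests for a trial unit $u$. Call $u$ *large* if $u\ge40\,\mathrm{OPT}/\alpha$.

*Finding $d$.* Round each $Q_m$ up to a multiple of $1/M$ units, and put $R'=\lceil3/(16\alpha)\rceil+1$. For the rounded costs, the functions (5) are constant between consecutive multiples of $1/M$. They can be tabulated exactly on $[0,R']$ by convolution. Test whether $V_0(R')\le1/8$.

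If so, Lemma 2 gives $d$ with $\sum_kd_k\le4R'$ that satisfies (A) for the rounded costs. Since ladder events are increasing, (A) also holds for the true costs. Rounding raises any sum of costs by at most $1$, so a large unit passes this test by Lemmas 1 and 2.

*Finding $\lambda$.* Set $\lambda_i=0$ if $2^i\ge L(I)$. For every other $i$ and each $\lambda\in\{1,\frac12,\frac14,\dots,4^{-i}\}$, estimate $\Pr[y(\lambda)>2^i]$ within $1/64$ by sampling. Let $\lambda_i$ be the least of these values whose estimate is at most $3/64$. Test whether all the $\lambda_i$ exist and $\sum_i2^i\lambda_i\le6$. If so, and if the estimates are accurate, (B) holds.

With accurate estimates a large unit passes this test too. The value $\lambda=1$ qualifies for every $i$. If $\lambda_i>4^{-i}$, then $\Pr[y(\lambda)>2^i]>1/32$ for all $\lambda\le\lambda_i/2$, because $y$ is non-increasing. Integrating as in Lemma 3, these indices contribute at most $4$ to the sum. The other indices contribute at most $2$.

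*Finding the unit.* Start at $u=40L(I)/\alpha$, and halve $u$ until a test fails. Return the contract (10) for the last unit that passed. In round $t\ge1$, take enough samples that some estimate is inaccurate with probability at most $2^{-t}/3$.

Suppose that all estimates are accurate. By Proposition 2, a unit $u$ that passes gives expenditure $O(u)$, so $u=\Omega(\mathrm{OPT})$. This bounds the number of rounds. All large units pass, so the returned unit is below $80\,\mathrm{OPT}/\alpha$. ∎

## 7 Conclusions and Future Work

We considered a buyer who faces one supplier with independent item costs and bounded discounts, and a market with a known monotone subadditive cost. For her, a payment that depends only on the outside cost is within a constant factor of any mechanism. Prices for individual bundles and lotteries are therefore worth only a constant factor. Item prices, discounts, two-part tariffs and bundling do not have this property. Several questions remain open.

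- *Several Strategic Suppliers:* Here the bids of the other suppliers are known. When they are private, the outside cost depends on the mechanism itself, and Theorem 1 does not apply.
- *Deep Discounts:* Our factor grows as $1/\alpha^2$. We do not know whether any dependence on $\alpha$ is necessary.
- *The Constant:* The constant in Theorem 1 is too large to be a practical guarantee. The true worst-case ratio is open, even for additive costs and prices.
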